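# Joint Shape Matrix Estimation for High-Dimensional Compositional Data: Minimax Rates and a Computational Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract:** Microbial networks from several cohorts are often estimated jointly, on the premise that a shared sparsity pattern improves accuracy. We quantify this improvement under the spectral norm. Each of $K$ cohorts supplies $n$ compositions of $p$ taxa, whose latent log-basis is elliptical with no moment condition. The shape matrices have bounded spectra and are supported on one unknown graph of degree at most $s\le p^{1/2-\varepsilon}$. We take $n$ and $K$ at most polynomial in $p$, with $n$ large enough that the rates below are at most $\log^{-3}p$. The minimax average squared error is then of order $s^2\log p/n$ for $K\le p^{1-\varepsilon}/s^2$, of order $(s/n)(p\log p/K)^{1/2}$ for $p\log^6p/s^2\le K\le p/\log^6p$, and of order $(s+\log p)/n$ for $K\ge p\log p$. The first rate is that of separate estimation. Under the planted clique hypothesis, the second is not attainable in polynomial time. In the first range we also find the sharp rate when each edge has comparable strength in at least $\kappa$ cohorts. There, a more than logarithmic gain requires $\kappa\gg K^{1/2}$.

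*Key words and phrases:* Compositional data, elliptical distribution, joint estimation, minimax rate, planted clique, shape matrix, spectral norm.

## 1. Introduction

Sequencing reports the proportions of microbial taxa, whereas ecological questions concern the dependence among their absolute abundances. The data are high-dimensional and heavy-tailed. They also tend to arrive in cohorts, defined by disease, treatment or study site, that are individually small. This paper asks how much these cohorts can help one another.

For one population with at most $s$ dependencies per variable, thresholding (Bickel and Levina, 2008) attains the minimax squared spectral error $s^2\log p/n$ (Cai and Zhou, 2012). Cao, Lin and Li (2019) carried thresholding over to the latent basis of Aitchison (1986), and Goes, Lerman and Nadler (2020) combined it with the M-estimator of Tyler (1987). Our starting point is the HeavyCOAT procedure of Li, Srinivasan, Xue and Zhan (2023). It estimates the latent shape matrices of $K$ elliptical cohorts under a group or fused penalty, and its simulations report the spectral error averaged over cohorts. Its theory, however, treats only $K=1$.

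Other work on shared sparsity does not fill this gap. Danaher, Wang and Witten (2014) and Cai et al. (2016) study precision matrices. Molstad, Ekvall and Suder (2024) give Frobenius-type bounds for compositional covariance matrices, and Ren et al. (2019) find optimal tests for a single edge across Gaussian graphs. In regression, a shared support saves a logarithmic factor (Lounici et al., 2011). Much more is at stake under the spectral norm, because knowing the support replaces $s^2$ by $s$, up to logarithms (Levina and Vershynin, 2012). To our knowledge, it was not known how many cohorts are needed to realize this gain.

Our main result answers the question, up to constants, in three ranges of $K$. It assumes bounded spectra, $s\le p^{1/2-\varepsilon}$, and the conditions on $n$ and $K$ in Section 4.

| Number of cohorts | Minimax average squared spectral error |
|---|---|
| $K\le p^{1-\varepsilon}/s^2$ | $s^2\log p/n$, as for a single cohort |
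| $p\log^6p/s^2\le K\le p/\log^6p$ | $(s/n)\sqrt{p\log p/K}$ |
| $K\ge p\log p$ | $(s+\log p)/n$, as for a known support |

We also show that, under the planted clique hypothesis, no polynomial-time method attains the middle rate throughout its range. Finally, we identify a stronger form of similarity that does help in the first range, namely the replication of each edge at comparable strength in $\kappa$ cohorts. We find the sharp rate for every $\kappa$ and attain it without knowing $\kappa$. The upper bounds use only compositions, with unknown locations and arbitrary radial laws. The lower bounds hold even if a Gaussian log-basis is observed.

Several ingredients are borrowed. The lower bounds adapt the row-wise mixtures of Cai and Zhou (2012). The dependence on $\kappa$ reflects sparse signal detection (Donoho and Jin, 2004; Collier, Comminges and Tsybakov, 2017). The middle upper bound draws on the splitting of vectors into light and heavy parts (Friedman, Kahn and Szemerédi, 1989), on graph containers (Kleitman and Winston, 1982), and on Gaussian concentration for thresholded covariance matrices (Deshpande and Montanari, 2016). The hardness proof uses reductions developed for sparse principal components (Berthet and Rigollet, 2013; Brennan, Bresler and Huleihel, 2018).

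Section 2 sets up the model, Section 3 constructs the estimators, and Section 4 states the results. Section 5 concludes, and the proofs follow as Supplementary Materials.

## 2. Preliminaries

### 2.1 Problem Setting

For cohort $k\le K$ and subject $t\le n$, the latent log-basis is
$$Y_{kt}=\mu_k+u_{kt}\Sigma_k^{1/2}\xi_{kt}\in\mathbb R^p .$$
The $\xi_{kt}$ are independent and uniform on the unit sphere. The radial variables $u_{kt}>0$ are independent of them and otherwise arbitrary. We observe only the compositions $X_{kt}=e^{Y_{kt}}/\mathbf 1^Te^{Y_{kt}}$. Their centered log-ratio transform is $\operatorname{clr}(X_{kt})=GY_{kt}$, where $G=I-\mathbf 1\mathbf 1^T/p$.

Fix $M\ge2$ and $\varepsilon\in(0,1/2)$, and write $L=\log p$. The constants $c,C$ and those implicit in $\asymp$ depend only on $(M,\varepsilon)$, and $p$ exceeds such a constant.

We write $|\cdot|$ for the Euclidean norm and $\circ$ for the entrywise product. The spectral, nuclear, Frobenius and maximum row-sum norms are $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_1$. For a matrix or a tuple of matrices, $\|\cdot\|_{(q)}$ is the largest spectral norm of a $q\times q$ submatrix, and $\|\cdot\|_{\max}=\|\cdot\|_{(1)}$.

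### 2.2 The Shared Sparsity Pattern

Call a pair $i\ne j$ an edge if $\sigma_{k,ij}\neq0$ for some $k$. For integers $s\ge1$ and $1\le\kappa\le K$, let $\mathcal U(s,\kappa)$ consist of the tuples $\Sigma=(\Sigma_1,\dots,\Sigma_K)$ such that:

1. $\Sigma_k\succ0$, $\operatorname{tr}\Sigma_k=p$ and $\|\Sigma_k\|\le M$ for every $k$;
2. every taxon belongs to at most $s$ edges;
3. for every edge, at least $\kappa$ cohorts satisfy $|\sigma_{k,ij}|\ge\frac12\max_l|\sigma_{l,ij}|$.

The last condition is empty when $\kappa=1$, so $\mathcal U(s,1)$ is the usual group-sparse class. Signs may differ across cohorts for every $\kappa$. The loss and the minimax risk are
$$\|\hat\Sigma-\Sigma\|_{\rm av}^2=\frac1K\sum_{k=1}^K\|\hat\Sigma_k-\Sigma_k\|^2,\qquad \mathcal R(s,\kappa)=\inf_{\hat\Sigma}\sup\mathbb E\|\hat\Sigma-\Sigma\|_{\rm av}^2 .$$
The supremum runs over $\mathcal U(s,\kappa)$, the locations and the radial laws.

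## 3. Methodology

Let $m$ be the largest odd integer not exceeding $n/6$. For $t\le3m$, put $D_{kt}=\operatorname{clr}(X_{k,2t})-\operatorname{clr}(X_{k,2t-1})$. Our estimators use only the directions of these vectors.

**Lemma 1.** *The vectors $D_{kt}/|D_{kt}|$ are distributed as $Z_{kt}/|Z_{kt}|$, where the $Z_{kt}\sim N(0,G\Sigma_kG)$ are independent.*

### 3.1 Estimation Step

We start from the spatial sign covariance matrix of the differences (Visuri, Koivunen and Oja, 2000),
$$\hat\Gamma_k=\frac pm\sum_{t\le m}\frac{D_{kt}D_{kt}^T}{|D_{kt}|^2},$$
which is one Tyler iteration from the identity. To describe its bias, fix a smooth $h:[0,\infty)\to(0,4]$ with $h(x)=1/x$ for $x\ge1/2$, and set
$$\phi(z)=h(|z|^2/p)^{1/2}z,\qquad \mathcal B(S)=\mathbb E\,\phi(Z)\phi(Z)^T-S,\quad Z\sim N(0,GSG).$$
Let $\mathcal S$ be the set of positive semidefinite matrices with trace $p$, norm at most $M$, and at most $s$ nonzero off-diagonal entries per row. Define
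$$\tilde\Sigma_k\in\mathop{\rm argmin}_{S\in\mathcal S}\|\hat\Gamma_k-S-\mathcal B(S)\|_{\max},\qquad \check\Gamma_k=\hat\Gamma_k-\mathcal B(\tilde\Sigma_k).\tag{3.1}$$

### 3.2 Thresholding Step

To examine a pair $i<j$, take two further distinct taxa $(i',j')$ as references and compute
$$z_k=m^{-1/2}\sum_{m<t\le2m}\operatorname{sgn}\{(D_{kt,i}-D_{kt,i'})(D_{kt,j}-D_{kt,j'})\}.$$
Define $z_k'$ in the same way from $2m<t\le3m$. For an integer $x\ge0$, let $\psi_x(z)=\operatorname{sgn}(z)1\{z^2>x\}$, and let $\lambda_x>0$ solve
$$4Ke^{-x/2}(\cosh\lambda_x-1)=L .$$
With $a_0=M+10$, the references *vote* for the pair if
$$\max_{0\le x\le p}\ \lambda_x\sum_{k=1}^K\psi_x(z_k)\psi_x(z_k')>a_0L.\tag{3.2}$$

**Algorithm 1** (Replication thresholding).

- **Step 1.** If $n\le p^2/s^2$, set $\check\Gamma_k=\hat\Gamma_k$. Otherwise use (3.1).
- **Step 2.** Let $\hat H$ be the symmetric 0–1 matrix that marks the diagonal and the pairs receiving a majority of votes.
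- **Step 3.** Return $\hat\Sigma_k=\check\Gamma_k\circ\hat H$.

When $n\le p^2/s^2$, the algorithm runs in polynomial time. The retained entries are not shrunk, since a shrinkage bias can be multiplied by $s$ in the spectral norm.

### 3.3 Minimum-Distance Step

With many cohorts and no replication, we test many edges at once. Put
$$b=(pL/K)^{1/2},\qquad \bar s=2s+1 .$$
Let $\mathcal H$ be the set of symmetric 0–1 matrices with at most $\bar s$ ones per row. For a tuple $E=(E_1,\dots,E_K)$, define
$$N_\tau(E)=\sup\Big\{\frac1K\sum_k\langle E_k,T_k\circ H\rangle:\ H\in\mathcal H,\ \frac1K\sum_k\|T_k\|_*^2\le1,\ \frac1K\sum_k\|T_k\circ H\|_F^2\le\tau\Big\}.$$
If $K\ge pL$, our criterion is $\mathcal N=N_1$.

The middle range needs further terms. Let $l_0=\lceil\log_2L^2\rceil$. For $0\le l\le l_0$, a *level-$l$ system* is a family of sets of taxa $(R_k,C_k)_{k\le K}$ with two properties. First, $|R_k|\le2b^2$. Second, $C_k$ is the out-neighborhood of $R_k$ in a directed graph that has out-degrees at most $2^{l+1}\bar s/b$ and is the same for all $k$. Loops are allowed. Define
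$$N^{(l)}(E)=\sup\frac1K\sum_kc_k\alpha_k^TE_k\beta_k .$$
The supremum is over level-$l$ systems, scalars with $\sum_kc_k^2\le K$, and vectors with $|\alpha_k|,|\beta_k|\le1$, restricted as follows.

- For $l=0$, both vectors are supported on $R_k\cup C_k$.
- For $l\ge1$, $\alpha_k$ is supported on $R_k$ and $\beta_k$ on $C_k$, and their entries are at most $L/b$ in absolute value.

Fix a smooth odd function $\eta$ with $0\le\eta'\le1$, $\eta=0$ on $[-1,1]$, and $\eta'=1$ outside $[-2,2]$. Let $\eta_0(x)=x$ and $\eta_l(x)=2^{l/4}\eta(2^{-l/4}x)$ for $l\ge1$, applied entrywise. With $q=\lceil\bar sb/L\rceil$, the criterion in the middle range is
$$\mathcal N(E)=\sqrt q\,\|E\|_{\max}+\|E\|_{(q)}+N_{1/b}(E)+\sum_{l=0}^{l_0}N^{(l)}(\eta_l(E)).\tag{3.3}$$
In both ranges we take $\check\Gamma$ from (3.1) and minimize over the closure of $\mathcal U(s,1)$:
$$\hat\Sigma\in\mathop{\rm argmin}_{S}\ \mathcal N\{\sqrt m(\check\Gamma-S)\}.\tag{3.4}$$

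## 4. Theoretical Properties

Theorems 1 and 2 use the following assumption.

**(A1):** $s\le p^{1/2-\varepsilon}$, $K\le p^M$, and $s\log p\le n\le p^M$.

The effect of replication is measured by
$$\omega=\log\Big(1+\frac{\sqrt{K\log p}}{\kappa}\Big)+\frac{\log p}{\kappa}.$$

**Theorem 1.** *Under (A1), uniformly over $\mathcal U(s,\kappa)$, Algorithm 1 selects no false edge with probability $1-O(p^{-M})$ and satisfies*
$$\mathbb E\max_k\|\hat\Sigma_k-\Sigma_k\|^2\le C\,\frac{s+\log p+s^2\omega}{n}.$$
*If also $K\le p^{1-\varepsilon}/s^2$ and $n\ge s^2\omega$, then $\mathcal R(s,\kappa)\asymp(s+\log p+s^2\omega)/n$.*

If $\kappa=O(\sqrt K)$, then $\omega$ is bounded away from zero, and in this range joint estimation saves at most a logarithm. If $\kappa\asymp K\ge\log p$, then $\omega\asymp(\log p/K)^{1/2}$. The upper bound then reaches $(s+\log p)/n$ once $K\ge s^2\log p$.

We next assume nothing beyond a shared support.

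**Theorem 2.** *Assume (A1).*

*(a) If $K\le p^{1-\varepsilon}/s^2$ and $n\ge s^2\log p$, then $\mathcal R(s,1)\asymp s^2\log p/n$.*

*(b) If $p\log^6p/s^2\le K\le p/\log^6p$ and $n\ge sb\log^3p$, then*
$$\mathcal R(s,1)\asymp\frac sn\sqrt{\frac{p\log p}{K}} .$$

*(c) If $K\ge p\log p$, then $\mathcal R(s,1)\asymp(s+\log p)/n$.*

*Algorithm 1 attains (a), and the estimator (3.4) attains (b) and (c). The lower bounds here and in Theorem 1 hold even if $Y_{kt}\sim N(0,\Sigma_k)$ is observed. The lower bound in (c) holds even if the graph is known.*

The middle rate has a simple origin. Each cohort can place its edges on about $p/K$ taxa of its own. Another taxon, joined to $d$ of these by entries of order $n^{-1/2}$, cannot be singled out while $d^2$ is at most of order $(p/K)\log p$. The hidden block has squared norm of order $sd/n$.

The estimator (3.4) requires an exhaustive search. To study whether this is avoidable, we use the planted clique hypothesis, with the usual convention that real arithmetic and Gaussian sampling take unit time.

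**(PC):** For each $\gamma\in(0,1/2)$, no randomized polynomial-time test distinguishes, with error probabilities tending to zero, the random graph $G(N,1/2)$ from the same graph with a random planted clique of size $\lceil N^{1/2-\gamma}\rceil$.

**Theorem 3.** *Assume (PC). Let $s=\lfloor p^\alpha\rfloor$, $K=\lfloor p^\beta\rfloor$ and $n=\lfloor p^\nu\rfloor$, where $0<\alpha<1/2$, $0<\beta<1$ and $0<\nu\le\min(2\alpha,1+\alpha-\beta)$. Then for every $a>0$, no randomized polynomial-time estimator has maximum risk $O(p^{-a})$ over $\mathcal U(s,1)$.*

Throughout the middle range $1-2\alpha<\beta<1$, the interval
$$\alpha+(1-\beta)/2<\nu\le\min(2\alpha,1+\alpha-\beta)$$
is nonempty. For such $\nu$, Theorem 2(b) gives a polynomially small minimax risk, which Theorem 3 rules out for polynomial-time estimators. This covers every efficiently computable choice of penalty and tuning in a joint thresholding procedure.

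## 5. Conclusion

Under the stated conditions, a shared support alone does not improve the worst-case spectral rate until the number of cohorts approaches $p/s^2$. Beyond that point the rate improves, but attaining it is hard under (PC). Replication of edge strength across many more than $\sqrt K$ cohorts gives gains that are available in polynomial time when $n\le p^2/s^2$.

We have not determined the sharp rate in the two transition windows of Theorem 2, the rate for general $\kappa$ and large $K$, or the exact polynomial-time sample complexity. The analysis assumes exact sparsity, equal cohort sizes and compositions without zeros. The constants in Algorithm 1 were chosen for the proof, and we report no numerical study.

## Supplementary Materials

### S1. Proof of Lemma 1 and Control of the Bias

Given the radial variables, the vectors $u_{k,2t}\xi_{k,2t}-u_{k,2t-1}\xi_{k,2t-1}$ are independent, rotation invariant and almost surely nonzero. Their directions are therefore independent and uniform. Applying $G\Sigma_k^{1/2}$ and normalizing proves Lemma 1. ∎

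We realize the directions as $Z_{kt}/|Z_{kt}|$ and put
$$V_{kt}=\phi(Z_{kt}),\qquad W_k=m^{-1/2}\sum_{t\le m}(V_{kt}V_{kt}^T-\mathbb EV_{kt}V_{kt}^T).$$
The covariance of $Z_{kt}$ has trace at least $p-M$ and norm at most $M$. Hence $\min_{k,t}|Z_{kt}|^2\ge p/2$ except with probability $Kne^{-cp}$. Our estimators satisfy $\|\hat\Sigma_k\|\le Cp$, so events of probability $O(p^{-M-2})$ contribute $O(1/n)$ to the risk and may be discarded.

**Lemma S1.** *On the above event, $\sqrt m(\check\Gamma-\Sigma)=W+\rho$. Under (3.1), $\|\rho\|_{\max}\le C(s/p)\|W\|_{\max}$. If $\check\Gamma=\hat\Gamma$ and $n\le p^2/s^2$, then $\|\rho\|_{\max}\le C/\sqrt s$.*

*Proof.* For $S,S'\in\mathcal S$, let $F=G(S-S')G$. Interpolate the covariance of $Z$ linearly from $GS'G$ to $GSG$. By Gaussian integration by parts, the derivative of $\mathbb E\,Z_iZ_jh(|Z|^2/p)$ along this path is
$$\mathbb E\Big[hF_{ij}+\frac{2h'}p\{Z_j(FZ)_i+Z_i(FZ)_j\}+Z_iZ_j\Big\{\frac{h'}p\operatorname{tr}F+\frac{2h''}{p^2}Z^TFZ\Big\}\Big].$$
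The functions $h'$ and $h''$ are bounded. The variable $|Z|^2/p$ has mean $1+O(1/p)$ and variance $O(1/p)$, so $\mathbb Eh=1+O(1/p)$. Also $|\operatorname{tr}F|\le\|S-S'\|$, because $S$ and $S'$ have equal traces. The display is thus $F_{ij}+O(\|S-S'\|/p)$. Since $\|F-(S-S')\|_{\max}\le3\|S-S'\|_1/p$, we obtain
$$\|\mathcal B(S)-\mathcal B(S')\|_{\max}\le C\|S-S'\|_1/p\le C(s/p)\|S-S'\|_{\max}.$$
The minimizing property in (3.1) now gives $\sqrt m\|\tilde\Sigma_k-\Sigma_k\|_{\max}\le4\|W\|_{\max}$, and the first claim follows.

By rotation invariance, $\mathcal B(I)+I=\{1+O(1/p)\}G$. Taking $S'=I$ and using $\|\Sigma_k\|_1\le M\sqrt{s+1}$ gives $\|\mathcal B(\Sigma_k)\|_{\max}\le C\sqrt s/p$. This proves the second claim. ∎

### S2. Control of the Noise

We use three standard results.

- **Pisier (1986).** If $F$ is locally Lipschitz, $\Phi$ is convex, and $g,g'$ are independent standard Gaussian vectors, then $\mathbb E\Phi\{F(g)-\mathbb EF(g)\}\le\mathbb E\Phi\{\frac\pi2DF(g)g'\}$.
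- **Bandeira and van Handel (2016).** A $p\times p$ matrix of independent standard normal entries, masked by $H\in\mathcal H$, has expected norm at most $C\sqrt{s+L}$.
- **Gaussian concentration.** Consider $J$ suprema of absolute values of centered Gaussian processes with variances at most $\sigma^2$. The root mean square of their maximum is at most their largest mean plus $C\sigma\sqrt{\log 2J}$.

We also use nets. A symmetric convex body of dimension $d$ has a $1/6$-net in its own norm of size at most $13^d$. The supremum of a bilinear or trilinear form over such bodies is at most twice its maximum over the nets.

Let $g_{kt}\sim N(0,I)$ be independent of each other and of the data, and put
$$A_k=m^{-1/2}\sum_{t\le m}(V_{kt}g_{kt}^T+g_{kt}V_{kt}^T).$$
For any seminorm $N$ and any $C^1$ function $f$ with $|f'|\le1$,
$$\mathbb E\,N\{f(W)-\mathbb Ef(W)\}^2\le C\,\mathbb E\,N\{f'(W)\circ A\}^2.\tag{S.1}$$
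Indeed, $\phi$ is $C$-Lipschitz. In Pisier's inequality, the derivative of $V_{kt}$ is therefore conditionally Gaussian with covariance at most $C^2I$. Adding independent Gaussian vectors raises this covariance to $C^2I$, and Jensen's inequality gives (S.1).

Let $\Lambda$ be the largest norm of a principal submatrix of order at most $Cm/L$ of any of the matrices $m^{-1}\sum_{t\le m}V_{kt}V_{kt}^T$. Since $V_{kt}V_{kt}^T\preceq4Z_{kt}Z_{kt}^T$, the Gaussian singular value bound and a union bound give $\mathbb E\Lambda^2\le C$. If $T$ has at most $Cm/L$ nonzero entries per row and column, then
$$\operatorname{Var}(\langle A_k,T\rangle\mid Z)=m^{-1}\sum_{t\le m}|(T+T^T)V_{kt}|^2\le4\Lambda\|T\|_F^2.\tag{S.2}$$

**Lemma S2.** *For $f$ as above, $q'\le Cm/L$, and a fixed $H\in\mathcal H$:*

1. $\mathbb E\|f(W)-\mathbb Ef(W)\|_{(q')}^2\le Cq'L$;
2. $\mathbb E\max_k\|W_k\circ H\|^2\le C(s+L)$;
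3. $\mathbb E\,N_\tau(W)^2\le C(s+L+\tau sb^2)$.

*Proof.* Apply (S.1) and condition on $Z$. The first claim follows from (S.2) and a net of size $K(13p)^{2q'}$.

For the second, the matrix $(m^{-1/2}\sum_tV_{kt}g_{kt}^T)\circ H$ has independent Gaussian columns, each with covariance at most $\Lambda I$ on its support. Jensen's inequality compares it with $\sqrt\Lambda$ times a masked standard Gaussian matrix. The Bandeira–van Handel bound and concentration then give
$$\mathbb E(\max_k\|A_k\circ H\|^2\mid Z)\le C\Lambda(s+L).$$

For the third, fix $H$. The supremum defining $N_\tau(A)$ is then at most $\|A\circ H\|_{\rm av}$, and its variances are at most $4\Lambda\tau/K$. Take the maximum over $H$, using $\log|\mathcal H|\le CpsL=CKsb^2$. ∎

In particular, under (3.1),
$$\mathbb E\|\rho\|_{\max}^2\le Cs^2L/p^2\le C/s^2.\tag{S.3}$$

### S3. Proof of the Upper Bound in Theorem 1

Call the references $(i',j')$ *clean* if none of $ij'$, $i'j$ and $i'j'$ is an edge. The proportion of references that are not clean is at most $3s/(p-3)<1/2$.

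For clean references, the two Gaussian contrasts have covariance exactly $\sigma_{k,ij}$ and variances at most $2M$. By the arcsine formula,
$$|\mathbb Ez_k|\ge\sqrt m\,|\sigma_{k,ij}|/(\pi M),\tag{S.4}$$
and $z_k$ is symmetric when $\sigma_{k,ij}=0$.

Write $\lambda=\lambda_x$ and $P_\pm=\mathbb P(\pm z_k>\sqrt x)$. Hoeffding's inequality gives $P_+P_-\le e^{-x/2}$. Direct calculation gives
$$\mathbb Ee^{-\lambda\psi_x(z_k)\psi_x(z_k')}=1-(P_+-P_-)^2(1-e^{-\lambda})+4P_+P_-(\cosh\lambda-1),\tag{S.5}$$
and the last term is at most $L/K$. For a non-edge, $P_+=P_-$ and the summands in (3.2) are symmetric. Clean references therefore vote for it with probability at most $(p+1)p^{1-a_0}$.

Now suppose that $|\mathbb Ez_k|\ge C_0\sqrt\omega$ in $\kappa$ cohorts, which we call strong. We show that the vote fails with probability at most $p^{-a_0}$. The constants are chosen in order: first $c_0$ small, then $C_0$ large.

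*Case $\omega<c_0$.* Take $x=0$. Here $L<K$, $\lambda_0\asymp\sqrt{L/K}$ and $\kappa\omega\ge\sqrt{KL}/2$. For $m=2l+1$ independent signs with mean $r$, the expected sign of their sum has derivative $m\binom{2l}l4^{-l}(1-r^2)^l$ in $r$. This is at least $c\sqrt m$ for $|r|\le m^{-1/2}$. Strong cohorts thus have $(P_+-P_-)^2\ge c\min(1,C_0^2\omega)$, and
$$(1-e^{-\lambda_0})\sum_k(P_+-P_-)^2\ge cL\min(1/c_0,C_0^2)\ge(2a_0+1)L .$$
Markov's inequality and (S.5) give the claim.

*Case $\omega\ge c_0$.* Let $\lambda^*=(4a_0+2)L/\kappa$, and let $x\ge0$ be the least integer with $\lambda_x\ge\lambda^*$. If $x=0$, then $\lambda\le\sqrt{L/K}\le1+\omega$. If $x\ge1$, then $\lambda\le2\lambda_{x-1}<2\lambda^*$ and $e^{(x-1)/2}\le2K(\lambda^*)^2e^{\lambda^*}/L$. In both cases $x+\lambda\le C(1+\omega)$. Hence $x\le p$, and strong cohorts satisfy $|\mathbb Ez_k|\ge\sqrt x+\sqrt{2\lambda+6}$.

Suppose by symmetry that $\mathbb Ez_k>0$. Then $1-P_+\le e^{-\lambda-3}$ and $P_-\le e^{-x/2-\lambda-3}$, so $(P_+-P_-)^2\ge1-e^{-\lambda}/2$. For a strong cohort, (S.5) is therefore at most
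$$e^{-\lambda}(1+\lambda/2)+e^{-\lambda}L/K\le e^{-\lambda/2}(1+L/K).$$
The vote fails with probability at most $\exp\{(a_0+1)L-\kappa\lambda/2\}\le p^{-a_0}$.

Take a union bound over quadruples of taxa, and use (S.4) and the replication condition. Except with probability $O(p^{6-a_0})$, the matrix $\hat H$ contains no false edge, and every missed edge has $\max_k\sqrt m|\sigma_{k,ij}|\le C\sqrt\omega$. On this event,
$$\sqrt m\|\hat\Sigma_k-\Sigma_k\|\le\|W_k\circ\hat H\|+(s+1)\|\rho\|_{\max}+Cs\sqrt\omega .$$
Since $\hat H$ is independent of $W$, Lemmas S1 and S2 complete the proof. ∎

### S4. Proof of the Upper Bounds in Theorem 2

Part (a) follows from Theorem 1, since $\omega\le CL$.

For part (c), note that $N_1(\Delta)=\|\Delta\|_{\rm av}$ whenever all $\Delta_k$ are supported on one $H\in\mathcal H$. Thus $\sqrt m\|\hat\Sigma-\Sigma\|_{\rm av}\le2N_1(W)+2\bar s\|\rho\|_{\max}$. Apply Lemma S2 with $b\le1$, together with (S.3).

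In part (b) we have
$$L^{7/2}\le b\le sL^{-5/2},\qquad L^2\le2^{l_0}\le2L^2,\qquad m\ge csbL^3 .$$
The result follows from the next two lemmas, with $E=W+\rho$ and $E'=\sqrt m(\check\Gamma-\hat\Sigma)$, because $\mathcal N(E')\le\mathcal N(E)$.

**Lemma S3.** *Let $E,E'$ be tuples of symmetric matrices such that all $\Delta_k=E_k-E_k'$ are supported on one $H\in\mathcal H$. Then the criterion (3.3) satisfies*
$$\|\Delta\|_{\rm av}\le C\{\mathcal N(E)+\mathcal N(E')+\sqrt{sb}\}.$$

*Proof.* Choose unit eigenvectors $u_k$ and scalars with $\sum_kc_k^2=K$ such that $\|\Delta\|_{\rm av}=K^{-1}\sum_kc_ku_k^T\Delta_ku_k$. We suppress $k$ where possible, and write $i\sim j$ when $H_{ij}=1$.

Split $u=x+y+z$ according to whether $|u_i|>L/b$, $1/b<|u_i|\le L/b$, or $|u_i|\le1/b$. With $v=y+2z$,
$$u^T\Delta u=x^T\Delta(2u-x)+y^T\Delta v+z^T\Delta z .$$

*Large coordinates.* The support of $x$ has at most $b^2/L^2\le q$ elements. At most $q$ taxa have more than $b/L$ neighbors in it. Applying Cauchy–Schwarz at the other taxa gives
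$$|\Delta x|\le\|\Delta\|_{(q)}+\sqrt q\,\|\Delta\|_{\max}.$$
This bounds the first term by $2\mathcal N(E)+2\mathcal N(E')$.

*Random systems.* Give each ordered pair $i\sim j$ an independent uniform label $U_{ij}\in[0,1]$, common to all cohorts. Let $H_l$ contain the arcs $i\to j$ with $U_{ij}\le2^l/b$. Independently, put each $i$ into $R_k$ with probability $\min(1,b^2u_{ki}^2)$, so that $R_k$ contains the support of $y$. Let $C_{k,l}$, abbreviated $C_l$, be the out-neighborhood of $R_k$ in $H_l$. These sets increase with $l$.

Both $\bar s/b$ and $b^2$ exceed $L^2$. By Chernoff's inequality, with probability at least $3/4$ the family $(R_k,C_{k,l})_k$ is a level-$l$ system for every $l$.

Let $d_j$ count the neighbors of $j$ in the support of $y$. Put $\tau_j=\sum_{i\sim j}y_i^2\le d_jL^2/b^2$ and $\tau_j'=\sum_{i\sim j}z_i^2$. Then
$$\mathbb P(j\notin C_0)\le e^{-b\tau_j'},\qquad \mathbb P(j\notin C_l)\le e^{-2^ld_j/b},\qquad \mathbb P(j\notin C_{l_0})\le e^{-b\tau_j}.\tag{S.6}$$
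Let a set in a subscript denote restriction to that set. We have
$$y^T\Delta v+z^T\Delta z=y^T\Delta v_{C_0}+z_{C_0}^T\Delta z_{C_0}+\sum_{l=1}^{l_0}y^T\Delta v_{C_l\setminus C_{l-1}}+\langle\Delta,T\circ H\rangle,\tag{S.7}$$
where $T=(z+z_{C_0})z_{C_0^c}^T+yv_{C_{l_0}^c}^T$. Here $\|T\|_*\le4$, and by (S.6),
$$\mathbb E\|T\circ H\|_F^2\le C\sum_ju_j^2(\tau_j'e^{-b\tau_j'}+\tau_je^{-b\tau_j})\le C/b .$$

*Thresholded terms.* The matrix $\Delta-\{\eta_l(E)-\eta_l(E')\}$ vanishes off $H$, and its entries are at most $4\cdot2^{l/4}$ in absolute value. Replacing $\Delta$ by $\eta_l(E)-\eta_l(E')$ in the sum over $l$ in (S.7) therefore costs at most
$$J=4\sum_{l=1}^{l_0}2^{l/4}\sum_{j\notin C_{l-1}}|v_j|\sqrt{d_j\tau_j}.$$
Now $\sqrt{d_j}\,e^{-2^{l-1}d_j/b}\le C\sqrt b\,2^{-l/2}$ and $\sum_j\tau_j\le\bar s$. Hence $\mathbb EJ\le C\sqrt{sb}$.

By Markov's inequality, some realization gives valid systems at all levels and satisfies
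$$\frac1K\sum_kc_k^2\|T_k\circ H\|_F^2\le C/b,\qquad \frac1K\sum_k|c_k|J_k\le C\sqrt{sb}.$$
Multiply (S.7) by $c_k$ and average over $k$. The first two terms give at most $3N^{(0)}(\Delta)$, and the last gives at most $CN_{1/b}(\Delta)$. The sum over $l$ gives at most
$$2\sum_{l\ge1}N^{(l)}\{\eta_l(E)-\eta_l(E')\}+C\sqrt{sb}.$$
The triangle inequality for these seminorms finishes the proof. ∎

**Lemma S4.** *The criterion (3.3) satisfies $\mathbb E\,\mathcal N(W+\rho)^2\le Csb$.*

*Proof.* Lemma S2 and (S.3) handle the first three terms of (3.3).

In a level-$l$ system, $|R_k\cup C_k|\le C2^lsb\le Cm/L$, so (S.2) applies. The logarithm of the number of such systems is at most
$$CpL\,2^ls/b+CKb^2L\le CK2^lsb .$$
This count uses the fact that one directed graph serves all cohorts. Nets for $(c_k)_k$, $(\alpha_k)_k$ and $(\beta_k)_k$ add a term of the same order. By (S.1) and (S.2),
$$\mathbb E\,N^{(l)}\{\eta_l(W)-\mathbb E\eta_l(W)\}^2\le C2^lsb\ \mathbb E(\Lambda\pi_l).\tag{S.8}$$
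Here $\pi_0=1$, and for $l\ge1$,
$$\pi_l=\max_k\sup_{\alpha,\beta}\sum_{i,j}\alpha_i^2\beta_j^2\,1\{|W_{k,ij}|>2^{l/4}\},$$
where $\alpha$ and $\beta$ lie in the unit ball and have entries bounded by $L/b$.

Choose a $C^1$ function $f$ with $|f'|\le1$ and $1\{|x|>2^{l/4}\}\le4f(x)\le1\{|x|>2^{l/4}/2\}$. The entries of $W$ have bounded eighth moments, so $\mathbb Ef(W_{k,ij})\le C4^{-l}$. Let $q_0=\lfloor b^2/L^2\rfloor$. The vector $(\alpha_i^2)_i$ is a convex combination of vectors $\mathbf 1_S/q_0$ with $|S|\le q_0$, and so is $(\beta_j^2)_j$. Hence
$$\pi_l\le C4^{-l}+4\|f(W)-\mathbb Ef(W)\|_{(q_0)}/q_0 .$$
By Lemma S2 and Cauchy–Schwarz,
$$\mathbb E(\Lambda\pi_l)\le C(4^{-l}+\sqrt{L/q_0})\le C(4^{-l}+L^{-2}).$$
Since $2^{l_0}\le2L^2$, the square roots of the bounds (S.8) sum to at most $C\sqrt{sb}$.

It remains to treat $\rho$ and the means. At level zero the mean vanishes, and $\rho$ contributes at most $Csb\|\rho\|_{\max}$, whose root mean square is at most $Cb\le C\sqrt{sb}$.

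For $l\ge1$, the function $\eta_l$ is odd and has a uniformly bounded third derivative. Lindeberg's replacement of the summands of $W_{k,ij}$ by Gaussian variables gives $|\mathbb E\eta_l(W_{k,ij})|\le Cm^{-1/2}$. The test vectors satisfy $\sum_{i,j}|\alpha_i\beta_j|\le Cb2^{l/2}\sqrt{sb}$. Summing over $l$, the total contribution is at most
$$CbL\sqrt{sb}\,(\|\rho\|_{\max}+m^{-1/2}).$$
Its root mean square is at most $C\sqrt{sb}$, by (S.3) and $bL\le\min(s,\sqrt m)$. ∎

### S5. Proofs of the Lower Bounds

Throughout this section, $Y_{kt}\sim N(0,\Sigma_k)$ is observed.

**The term $(s+L)/n$.** Take unit diagonals and $\sigma_{k,1j}=\pm c/\sqrt n$ for $2\le j\le s+1$, with signs independent over $k$ and $j$. Changing one sign costs $O(c^2)$ in Kullback–Leibler divergence. Assouad's lemma, applied to the first column, gives a bound of order $s/n$.

Next take $\Sigma_k=I+c\sqrt{L/n}\,(e_{j_k}e_{j_k}^T-e_1e_1^T)$, with the $j_k$ independent and uniform on $\{2,\dots,p\}$. Fano's lemma gives a bound of order $L/n$. Both families lie in $\mathcal U(s,K)$ and have known graphs. This also proves the lower bound in Theorem 2(c).

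**Common tools.** Divide the taxa into rows and columns, and consider matrices
$$\begin{pmatrix}I&\delta B\\ \delta B^T&I\end{pmatrix},\qquad \theta=n\delta^2 .$$
Assume that $|B|\le\bar B$ entrywise, where $\bar B$ is a 0–1 matrix with row sums at most $s$ and column sums at most $d$. Assume also that $\delta^2sd\le1/4$. The eigenvalues then lie in $[1/2,3/2]$.

Let $f_v$ be the density of one observation when column $j$ of $B$ equals $v$. Let $B_0$ and $\bar B_0$ have this column set to zero. The Gaussian integral gives
$$\int\frac{f_vf_{v'}}{f_0}=(1-x)^{-1},\qquad x=\delta^2v^TQv',\quad Q=(I-\delta^2B_0B_0^T)^{-1}.$$
By the Neumann series, $|Q|\le\bar Q=(I-\delta^2\bar B_0\bar B_0^T)^{-1}$ entrywise, and $\bar Q$ has row sums at most 2. Suppose that $v,v'$ have entries in $[-1,1]$ and are supported on $d$-sets $S,S'$. With $w=\mathbf 1_S^T\bar Q\mathbf 1_{S'}$, we have $|x|\le\delta^2w\le1/2$, and so
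$$(1-x)^{-n}\le e^{2\theta w}.\tag{S.9}$$

If $S,S'$ are independent uniform $d$-subsets of a set of at least $r$ rows, then for $\vartheta\ge0$,
$$\mathbb Ee^{\vartheta w}\le\exp\{d^2(e^{2\vartheta}-1)/r\}.\tag{S.10}$$
To see this, condition on $S'$. The entries of $\bar Q\mathbf 1_{S'}$ lie in $[0,2]$ and sum to at most $2d$. Compare with sampling with replacement (Hoeffding, 1963), and use $e^{\vartheta y}\le1+y(e^{2\vartheta}-1)/2$ on $[0,2]$.

Finally, let $\zeta\sim\text{Bernoulli}(\varrho)$ select one of two data laws $P_0,P_1$. By Jensen's inequality, every estimator $\hat\zeta$ satisfies
$$\mathbb E(\hat\zeta-\zeta)^2\ge\mathbb E_{P_1}\frac{\varrho(1-\varrho)}{1-\varrho+\varrho\,dP_1/dP_0}\ge\frac{\varrho(1-\varrho)}{1+\varrho\chi^2(P_1,P_0)}.\tag{S.11}$$
In the priors below, certain columns $j$ of $B_k$ sum to $d\zeta_{kj}$ over a set of rows $R_k$. Let $\hat\zeta_{kj}$ be $\sum_{i\in R_k}\hat\sigma_{k,ji}/(d\delta)$, clipped to $[0,1]$. Multiplying the error matrix by $\mathbf 1_{R_k}$ and keeping these coordinates gives
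$$\|\hat\Sigma_k-\Sigma_k\|^2\ge\frac{d^2\delta^2}{|R_k|}\sum_j(\hat\zeta_{kj}-\zeta_{kj})^2.\tag{S.12}$$

**Theorems 1 and 2(a).** Let $d=s$ and $r=\lfloor p/(3K)\rfloor\ge s^2p^\varepsilon/4$. Give each cohort $k$ its own $2r$ rows $R_k$ and $r$ columns $J_k$. Draw a family $(S_j)_{j\in J_k}$ of $s$-subsets of $R_k$ uniformly, subject to each row lying in at most $s$ of them. Let $\bar B$ be the resulting incidence matrix. Given the other sets, $S_j$ is uniform among the $s$-subsets of at least $r$ unsaturated rows.

For $j\in J_k$, draw an independent fair bit $\zeta_{kj}$. If it is zero, column $j$ vanishes in every cohort. Otherwise the column equals $\mathbf 1_{S_j}$ in cohort $k$, and the other cohorts follow one of two designs.

- **Design I.** The column is $\mathbf 1_{S_j}$ in $\kappa-1$ further fixed cohorts and zero in the rest. Take $\theta=cL/\kappa$.
- **Design II**, used when $K\ge L$. In the other cohorts, the entries on $S_j$ are independent and symmetric on $\{0,\pm1\}$. Each is nonzero with probability $\varpi=\min\{1,100\max(\kappa,L)/K\}$. Take $\theta=c\log\{1+\sqrt{L/K}/\varpi\}$.

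The conditions on $n$ give $\delta^2s^2\le1/4$. Design I lies in $\mathcal U(s,\kappa)$. By Chernoff's inequality, Design II does so with probability $1-o(1)$.

Condition on all the variables attached to the other columns. The two laws selected by $\zeta_{kj}$ satisfy
$$1+\chi^2=\mathbb E\prod_{l\le K}(1-x_l)^{-n},$$
where $x_l$ is the value of $x$ in cohort $l$ for two independent draws of column $j$. In Design I, (S.9) bounds this by $\mathbb Ee^{2cLw}$.

In Design II, fix $S,S'$ and a cohort $l\ne k$. With $y=\operatorname{artanh}x$ and $|x|\le1/2$,
$$\tfrac12\{(1-x)^{-n}+(1+x)^{-n}\}=\cosh^n(y)\cosh(ny)\le\cosh(2ny)\le\cosh(3nx).$$
Since $x_l$ is symmetric, $\mathbb E(1-x_l)^{-n}\le\mathbb Ee^{3\theta v^TQv'}$. Put $\beta_0=(\cosh6\theta-1)/4$, which is at most $5c^2L/(K\varpi^2)$. As $K\varpi\ge L$, we have $4\varpi\beta_0\le1$ for small $c$. Integrate over $v$, apply Cauchy–Schwarz to each $(Qv')_i$, and then integrate over $v'$:
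$$\mathbb Ee^{3\theta v^TQv'}\le\mathbb E\exp\Big\{\varpi\beta_0\sum_{i\in S}(Qv')_i^2\Big\}\le\mathbb E\exp\Big\{2\varpi\beta_0\sum_{i\in S'}(\bar Q\mathbf 1_S)_i\,v_i'^2\Big\}\le e^{4\varpi^2\beta_0w}.$$
Multiplying over cohorts and using $\theta\le cL$ gives $1+\chi^2\le\mathbb Ee^{(2c+20c^2)Lw}$.

For small $c$, (S.10) now gives $1+\chi^2\le\exp(4p^{-\varepsilon/2})\le2$ in both designs. By (S.11), the average squared error of the bits has expectation at least $1/6$. This average lies in $[0,1]$, so discarding the prior mass outside the class costs $o(1)$. Thus (S.12) gives a risk of order at least $s^2\theta/n$.

Design I supplies the term $L/\kappa$ and proves Theorem 2(a). If $K<L$, then $\omega\le2L/\kappa$ and Design I suffices. Otherwise the two designs together suffice, because
$$\omega\le\log\{1+\sqrt{KL}/\max(\kappa,L)\}+2L/\kappa .$$

**Theorem 2(b).** Give each cohort its own set $R_k$ of $r=\lfloor p/(2K)\rfloor$ rows. The remaining taxa, at least $p/2$ in number, are columns common to all cohorts. Set
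$$d=\lfloor\sqrt{rL}\rfloor\asymp b,\qquad \varrho=\frac{s}{8Kd}\le p^{-\varepsilon},\qquad \theta=c .$$
Independently for each $(k,j)$, let column $j$ of $B_k$ be $\zeta_{kj}\mathbf 1_{S_{kj}}$. Here $\zeta_{kj}\sim\text{Bernoulli}(\varrho)$, and $S_{kj}$ is a uniform $d$-subset of $R_k$.

In the union graph, each row has a binomial degree with mean at most $s/2$. Each column has degree $d$ times a binomial variable with mean $s/(8d)\ge L^2/8$. Let $\mathcal E_{kj}$ be the event that all degrees are at most $s-d$ when the contribution of $(k,j)$ is omitted. By Chernoff's inequality it has probability at least $1/2$. It is independent of $(\zeta_{kj},S_{kj})$, and it implies $\Sigma\in\mathcal U(s,1)$.

Condition on all the other variables, within $\mathcal E_{kj}$. Only cohort $k$ depends on $\zeta_{kj}$. By (S.9) and (S.10), for small $c$,
$$1+\chi^2\le\exp\{L(e^{4c}-1)\}\le p^\varepsilon .$$
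The bound (S.11) is therefore at least $\varrho/4$. Summing in (S.12) gives
$$\mathcal R(s,1)\ge\frac{d^2\delta^2}{r}\cdot\frac p2\cdot\frac\varrho8\ge c\,\frac{sb}{n}.\qquad∎$$

### S6. Proof of Theorem 3

Suppose that such an estimator exists. Choose $\gamma\in(0,1/2)$ with $6\gamma<a$ and $\alpha(2+\gamma)<1$. Given a graph on $N$ vertices, let $q=\lceil N^{1/2-\gamma}\rceil$ be the clique size, and put $p=\lceil N^{1/\{\alpha(2+\gamma)\}}\rceil\ge N$. With $g=\lceil Ks/p\rceil$, we have for large $N$
$$q\le s^{1-\gamma},\qquad ng=O(s^2)=o(N).$$

*From the graph to Gaussian samples.* This step is the random-rotation reduction of Brennan, Bresler and Huleihel (2018). It uses two published facts.

- For some $\mu\asymp(\log N)^{-1/2}$, a polynomial-time kernel sends a fair bit and the constant 1 to within $O(N^{-3})$ in total variation of $N(0,1)$ and $N(\mu,1)$, respectively (Ma and Wu, 2015; Brennan, Bresler and Huleihel, 2018).
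- The first $o(N_1)$ coordinates of a uniform point on the sphere of radius $\sqrt{N_1}$ in $\mathbb R^{N_1}$ are within $o(1)$ in total variation of independent standard normal variables (Diaconis and Freedman, 1987).

Apply the kernel to the adjacency block between two disjoint sets of $N_1=\lfloor N/2\rfloor$ vertices. Append Gaussian columns until there are $p$, and permute the columns at random. Multiply on the left by a Haar orthogonal matrix, and keep $ng$ rows.

Up to $o(1)$ in total variation, these rows are a sample from $N(0,I)$ under the null. Under the alternative they are a sample from $N(0,I+\delta\mathbf 1_S\mathbf 1_S^T)$. Here $S$ and $T$ are the clique columns and rows, and $\delta=\mu^2|T|/N_1$. With probability $1-o(1)$, both $|S|$ and $|T|$ lie in $[q/3,q]$, and then $N^{-3\gamma}\le\delta|S|\le1$. Let $\Pi$ be the law of $(S,\delta)$ conditioned on this event. It can be sampled in polynomial time.

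*Embedding among the cohorts.* Form $\lfloor K/g\rfloor\le p/s$ groups of $g$ cohorts, which together cover at least $K/2$ cohorts. Assign the $ng$ rows to a uniformly chosen group. Simulate each other group independently, from $N(0,I)$ or from a spiked law drawn from $\Pi$, each with probability $1/2$. Give the leftover cohorts $N(0,I)$ data. Convert all the vectors to compositions and run the estimator.

Make the two graph hypotheses equally likely. Up to $o(1)$ in total variation, the groups are then independent and identically distributed. The chosen group is therefore independent of all the data and parameters.

Each taxon belongs to at most one planted set in expectation. With probability $1-o(1)$, no taxon belongs to more than $L$ of them. The union graph then has degree at most $qL\le s$, so the trace-normalized covariance matrices lie in $\mathcal U(s,1)$. Each spiked cohort has $\|\Sigma_k-I\|\ge N^{-3\gamma}/2$.

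Pick a uniform cohort $k$ in the chosen group, and declare a clique if $\|\hat\Sigma_k-I\|>N^{-3\gamma}/4$. By Markov's inequality, the error probability is at most $CN^{6\gamma}p^{-a}+o(1)$, which tends to zero. This contradicts (PC). ∎

## References

Aitchison, J. (1986). *The Statistical Analysis of Compositional Data*. Chapman and Hall.

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44, 2479–2506.

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *Proc. COLT*.

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Ann. Statist.* 36, 2577–2604.

Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *Proc. COLT*.

Cai, T. T., Li, H., Liu, W. and Xie, J. (2016). Joint estimation of multiple high-dimensional precision matrices. *Statist. Sinica* 26, 445–464.

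Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Ann. Statist.* 40, 2389–2420.

Cao, Y., Lin, W. and Li, H. (2019). Large covariance estimation for compositional data via composition-adjusted thresholding. *J. Amer. Statist. Assoc.* 114, 759–772.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45, 923–958.

Danaher, P., Wang, P. and Witten, D. M. (2014). The joint graphical lasso for inverse covariance estimation across multiple classes. *J. R. Stat. Soc. B* 76, 373–397.

Deshpande, Y. and Montanari, A. (2016). Sparse PCA via covariance thresholding. *J. Mach. Learn. Res.* 17.

Diaconis, P. and Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré Probab. Statist.* 23, 397–423.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 962–994.

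Friedman, J., Kahn, J. and Szemerédi, E. (1989). On the second eigenvalue of random regular graphs. *Proc. STOC*.

Goes, J., Lerman, G. and Nadler, B. (2020). Robust sparse covariance estimation by thresholding Tyler's M-estimator. *Ann. Statist.* 48, 86–110.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Kleitman, D. J. and Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Math.* 41, 167–172.

Levina, E. and Vershynin, R. (2012). Partial estimation of covariance matrices. *Probab. Theory Related Fields* 153, 405–419.

Li, D., Srinivasan, A., Xue, L. and Zhan, X. (2023). Robust shape matrix estimation for high-dimensional compositional data with application to microbial inter-taxa analysis. *Statist. Sinica*, doi:10.5705/ss.202021.0147.

Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.* 39, 2164–2204.

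Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.* 43, 1089–1116.

Molstad, A. J., Ekvall, K. O. and Suder, P. M. (2024). Direct covariance matrix estimation with compositional data. arXiv:2212.09833.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 167–241.

Ren, Z., Kang, Y., Fan, Y. and Lv, J. (2019). Tuning-free heterogeneous inference in massive networks. *J. Amer. Statist. Assoc.* 114, 1908–1925.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* 15, 234–251.

Visuri, S., Koivunen, V. and Oja, H. (2000). Sign and rank covariance matrices. *J. Statist. Plann. Inference* 91, 557–575.
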